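# How Well Can Semidefinite Programs Approximate the Multivariate Preparation Fidelity?

Claude

*Autonomous unpublished manuscript*

## Abstract

The preparation fidelity of $r$ quantum states is the largest average pairwise fidelity of $r$ probability distributions from which a single channel prepares the states. For $r=2$ it is given by a semidefinite program (SDP). Nuradha, Mishra, Leditzky, and Wilde extended that SDP to $r$ states, and they asked for other expressions for the preparation fidelity. We show that their SDP overestimates it by a worst-case factor of exactly $r-1$, already for qutrits.

We then determine how far this factor can be improved by dimension-free SDPs, which use the same coefficient matrices in every Hilbert-space dimension. For coefficient matrices of size $N$, with $r^3\le N\le 2^r$, the optimal factor is $\Theta(r/\log N)$. More strongly, every dimension-free upper bound of size $N$ takes a value at least $1-\varepsilon$ on some states whose preparation fidelity is $O(\log(rN)/(\varepsilon r))$.

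For arbitrary SDPs, designed for a single dimension $d$, we prove weaker trade-offs. They imply that every constant factor requires size $2^{\Omega(r)}$ when $d\ge r^{13}$. All of the lower bounds are unconditional.

## 1 Introduction

A classical similarity measure can be extended to quantum states in many ways. Among the extensions that obey data processing there is a smallest one, obtained by optimizing over classical preparations of the states. For two states, this minimal extension of the classical fidelity is Matsumoto's geometric fidelity, which has a simple SDP [Mat10, Mat14, CS20].

Nuradha, Mishra, Leditzky, and Wilde [NMLW24] initiated a systematic study of fidelities of $r$ states. They defined the minimal extension $\underline F$ of the average pairwise fidelity, which we call the preparation fidelity. They also introduced the multivariate SDP geometric fidelity $F^G_{\mathrm{SDP}}$ and the average pairwise geometric fidelity $F_G$. Their results give

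$$\underline F\le F^G_{\mathrm{SDP}}\le F_G, \tag{1.1}$$

with equality throughout when $r=2$. Their last open question asks for analytical or variational expressions for the minimal and maximal extensions. Here we ask how tight (1.1) is, and how much tighter any other SDP bound on $\underline F$ could be.

### 1.1 Contributions

The *ratio* of an upper bound $\Phi\ge\underline F$ is the worst-case value of $\Phi/\underline F$. The programs given in [NMLW24] for $F^G_{\mathrm{SDP}}$, $F_G$, and their Uhlmann counterparts are *dimension-free* (Definition 1).

First, we show that $F^G_{\mathrm{SDP}}$ and $F_G$ both have ratio exactly $r-1$ (Theorem 3).

Our main result is that a dimension-free SDP of polynomial size improves this ratio by at most a logarithmic factor. Every dimension-free upper bound of size $N$ admits states with

$$\Phi\ge 1-\varepsilon,\qquad \underline F\le \frac{C\log(rN)}{\varepsilon r} \tag{1.2}$$

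(Theorem 9). The dimension of these states depends on $r$, $N$, and $\varepsilon$. We also construct programs with a matching ratio (Theorem 10). The optimal dimension-free ratio is therefore $\Theta(r/\log N)$ for $r^3\le N\le 2^r$ (Corollary 11).

Lastly, we consider arbitrary SDPs of size $N$ in one dimension $d$ (Theorem 12). The ratio is at least $c\sqrt r/\log^{3/2}(rN)$ if $d\ge 2r$, and at least $c\,(r/\log(rN))^{1/4}$ if $d\ge r^{13}$. We do not claim that these two bounds are tight.

### 1.2 Earlier work

Lee, Raghavendra, and Steurer [LRS15] proved the first superpolynomial lower bounds for unrestricted SDP relaxations of explicit problems. Bounds for separable states appear in [HNW19, GHR26], and exponential bounds for combinatorial problems were obtained recently in [Ope26, KL26, BI26]. These works concern other problems, and we do not use their results. To our knowledge, no SDP size lower bound was previously known for $\underline F$.

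Dimension-free SDPs optimize over projections of free spectrahedra [HKM17]. Our proofs borrow the following ideas.

- The passage from an SDP to a sum of squares is the factorization method of [GPT13].
- For arbitrary SDPs, we rescale around a smooth point, following Scheiderer [Sch18] and Fawzi [Faw21].
- Lemma 6 is an application of almost invariant subspaces. Kazhdan and Polishchuk [KP21] applied them to graphs of operators, and Polishchuk and Ryan [PR26] proved a linear bound. We include a proof of the finite-group case that we need.
- Our hard systems are built from monotone span programs [KW93], and the hypothesis of Lemma 6 resembles Razborov's rank method [Raz90].

### 1.3 Paper organization

Section 2 fixes definitions, and Section 3 analyses (1.1). Section 4 turns an accurate SDP into a small space of sum-of-squares certificates and shows that such spaces cannot be small. Section 5 states the resulting trade-offs, and Section 6 lists open questions. The longer proofs are in Appendix A.

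## 2 Notations and background

Throughout, $r\ge2$ and $[r]=\{1,\dots,r\}$. The letters $c$ and $C$ denote positive absolute constants, $\log$ is to base two, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $y\in\mathbb R^D$ we write $\hat y=(1,y)$.

For $p\in\mathbb R^r_{\ge0}$, let

$$f(p):=\frac1{r(r-1)}\sum_{i\ne j}\sqrt{p_ip_j}\le\frac1r\sum_ip_i .$$

The preparation fidelity of a tuple $\rho=(\rho_1,\dots,\rho_r)$ of states is

$$\underline F(\rho):=\sup\Big\{\sum_xf(p(x))\operatorname{Tr}\sigma_x\ :\ \rho_i=\sum_xp_i(x)\sigma_x\ \ \forall i\Big\}, \tag{2.1}$$

where the sums are finite, $p(x)\in\mathbb R^r_{\ge0}$, and $\sigma_x\ge0$. Normalizing the $\sigma_x$ recovers the definition in [NMLW24, Section 5.5]. The constraint can be relaxed to $\rho_i\ge\sum_xp_i(x)\sigma_x$, because a remainder can be added as one more term.

For positive semidefinite (PSD) operators $\tau$ and $\sigma$, the geometric fidelity satisfies [Mat10, Mat14, CS20]

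$$\begin{aligned}F_G(\tau,\sigma)&=\sup\Big\{\operatorname{Tr}Z: Z=Z^\dagger,\ \begin{bmatrix}\tau&Z\\Z&\sigma\end{bmatrix}\ge0\Big\}\\&=\sup\Big\{\sum_x\sqrt{a_xb_x}\operatorname{Tr}\omega_x:\ \tau=\sum_xa_x\omega_x,\ \sigma=\sum_xb_x\omega_x\Big\},\end{aligned} \tag{2.2}$$

where $a_x,b_x\ge0$ and $\omega_x\ge0$. The quantity $F_G(\rho)$ is the average of $F_G(\rho_i,\rho_j)$ over all pairs.

The quantity $F^G_{\mathrm{SDP}}(\rho)$ is the maximum of $\frac1{r(r-1)}\sum_{i\ne j}\operatorname{Tr}X_{ij}$ over PSD block matrices $[X_{ij}]$ with $X_{ii}=\rho_i$ and $X_{ij}=X_{ji}$.

**Definition 1** (Semidefinite programs). An *SDP of size $N$ in dimension $d$* is a function of $d$-dimensional states of the form

$$\Phi(\rho)=\sup_\xi\{b(\xi):\mathcal L(\rho,\xi)\ge0\}.$$

Here $\xi$ is a real vector of any length, $b$ is affine, and $\mathcal L$ is an affine map into the Hermitian $N\times N$ matrices.

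A *dimension-free SDP of size $N$* is a function, defined in every dimension, of the form

$$\Phi(\rho)=\sup_{X_j=X_j^\dagger}\Big\{\sum_jb_j\operatorname{Tr}X_j:\ \sum_iA_i\otimes\rho_i+\sum_jB_j\otimes X_j\ge0\Big\}. \tag{2.3}$$

Here the $b_j$ are fixed real numbers, the $A_i$ and $B_j$ are fixed Hermitian $N\times N$ matrices, and there are finitely many variables $X_j$.

Several matrix inequalities are combined by taking a direct sum. For example, $F^G_{\mathrm{SDP}}$ is dimension-free of size $r$. In dimension $d$, a dimension-free SDP of size $N$ is an SDP of size $Nd$.

**Definition 2** (Relaxation, ratio, and gap). An SDP $\Phi$ is a *relaxation* if $\Phi\ge\underline F$ on all tuples of states in its domain. Its *ratio* is the infimum of all $\alpha$ such that $\Phi\le\alpha\underline F$ on these tuples. It has a *$(\beta,\gamma)$-gap* if some tuple of states satisfies $\Phi\ge\beta$ and $\underline F\le\gamma$.

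A $(\beta,\gamma)$-gap forces the ratio to be at least $\beta/\gamma$. Multiplicative approximations from below, or from both sides, become relaxations after rescaling.

## 3 Exact ratio of the multivariate geometric fidelities

**Theorem 3** (Ratio of the geometric fidelities). *Every tuple of $r$ states satisfies $F^G_{\mathrm{SDP}}\le F_G\le(r-1)\underline F$. For every $\varepsilon>0$, there are $r$ qutrit states with $F^G_{\mathrm{SDP}}\ge1-\varepsilon$ and $\underline F\le 1/(r-1)$.*

*Proof.* Split each state into $r-1$ equal parts, one for each pair containing it, and prepare each pair as in (2.2). This gives $\underline F\ge F_G/(r-1)$. The other inequality is part of (1.1).

For the example, identify $\mathbb C^3$ with the polynomials in $t$ of degree at most two, with orthonormal basis $1,t,t^2$. Let $a_i=1-t/i$ and $b_i=ta_i$. These span the space $V_i$ of polynomials vanishing at $i$. Set

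$$X_{ii}=(1+\delta)a_ia_i^T+\Lambda b_ib_i^T,\qquad X_{ij}=w_{ij}w_{ij}^T\quad(i\neq j),$$

where $w_{ij}=a_i-b_i/j=a_j-b_j/i$.

Express row $i$ and column $j$ of $[X_{ij}]$ in the bases $(a_i,b_i)$ and $(a_j,b_j)$. The $aa$-block of the resulting matrix is $\delta I$ plus the all-ones matrix, so it is positive definite. The $bb$-block is $\Lambda I$ plus a fixed matrix, and the mixed blocks are fixed. Hence $[X_{ij}]\ge0$ for large $\Lambda$.

Now conjugate every block by $\operatorname{diag}(1,\eta,\eta^2)$. As $\eta\to0^+$, we have $\operatorname{Tr}X_{ii}\to1+\delta$ and $\operatorname{Tr}X_{ij}\to1$. Dividing each block $X_{ij}$ by $\sqrt{\operatorname{Tr}X_{ii}\operatorname{Tr}X_{jj}}$ gives states $\rho_i$ on the diagonal, with $F^G_{\mathrm{SDP}}(\rho)\ge1-\varepsilon$ for small $\delta$ and $\eta$.

Any three of the $V_i$ intersect trivially, and so do any three of the supports of the $\rho_i$. In (2.1), each $p(x)$ with $\sigma_x\neq0$ therefore has at most two nonzero entries. Thus $f(p(x))\le\sum_ip_i(x)/(r(r-1))$, and $\underline F\le1/(r-1)$. ∎

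## 4 Sum-of-squares certificates

### 4.1 From semidefinite programs to certificates

Let $\Omega$ be a finite set, and attach to each $x\in\Omega$ a set $S_x\subseteq[r]$ of size $K\ge2$. Let $k\in[r]$.

**Definition 4** (Inconsistent systems and refutations). A *$k$-inconsistent system* on $\mathbb R^D$ is a tuple $(Q_1,\dots,Q_r)$ of sums of squares of affine functions, no $k$ of which have a common zero. A subspace $\mathcal U\subseteq\mathbb R^\Omega$ *refutes* the system if there is a $\lambda>0$ such that

$$\sum_{i\in S_x}Q_i(y)-\lambda=\|u(x)+R(x)y\|^2\qquad\forall x\in\Omega,\ y\in\mathbb R^D, \tag{4.1}$$

where all entries of the vector $u$ and the matrix $R$ belong to $\mathcal U$.

**Proposition 5** (Certificates from relaxations). *Let $\Phi$ be a relaxation of size $N$ that has no $(\beta,\gamma)$-gap, where*

$$\beta<\frac{K(K-1)}{r(r-1)},\qquad\gamma>\frac{4kK}{r(r-1)}. \tag{4.2}$$

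*(i) If $\Phi$ is dimension-free, then one space $\mathcal U$, with $1\in\mathcal U$ and $\dim\mathcal U\le(5rN)^2$, refutes every $k$-inconsistent system on every $\mathbb R^D$.*

*(ii) If $\Phi$ is an SDP in dimension $d\ge D+1+r$, then one space $\mathcal U$, with $\dim\mathcal U\le(D+1)(N+r(D+1+r)+2)^2$, refutes every $k$-inconsistent system on $\mathbb R^D$.*

*Proof.* See Appendix A.1. ∎

### 4.2 A gluing lemma

We will obtain functions that agree with elements of a small space only on overlapping pieces of $\Omega$. The next lemma places all of them in a single small space, at the cost of changing one value of each.

**Lemma 6** (Gluing). *Let $\Omega$ be a subset of a product $\Sigma=\Sigma_1\times\dots\times\Sigma_m$ of finite sets, and let $\mathcal U\subseteq\mathbb R^\Omega$ be a subspace. For $a\in\Sigma$, let $\mathcal H_a$ consist of all $h\in\mathbb R^\Omega$ such that, for each $j\in[m]$, $h$ agrees with some element of $\mathcal U$ on $\{x: x_j\ne a_j\}$.*

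*Then there is a subspace $\mathcal D\subseteq\mathbb R^\Omega$ with $\dim\mathcal D\le4m\dim\mathcal U$ such that, for every $a$, every $h\in\mathcal H_a$ agrees with an element of $\mathcal D$ on $\Omega\setminus\{a\}$.*

*Proof.* See Appendix A.2. ∎

### 4.3 Lower bounds on certificate spaces

In our first construction, each system can be satisfied at every point of $\Omega$ except one.

**Proposition 7** (Subspace systems). *Let $\Omega\subseteq\{0,1\}^n$, and let $V_1,\dots,V_r$ be affine subspaces of $\mathbb R^n$ with $x\in V_i$ for all $i\in S_x$. Suppose that, for each $a\in\Omega$, any $k$ of the subspaces indexed by $S_a$ meet only in $a$. If $\mathcal U$ refutes every $k$-inconsistent system on $\mathbb R^{n\times n}$, then*

$$|\Omega|\le\big(4n(n+1)\dim\mathcal U\big)^2+r+1.$$

*Proof.* Let $\Pi_i$ be the projection onto the orthogonal complement of the direction space of $V_i$. For $a\in\Omega$ and $y\in\mathbb R^{n\times n}$, set

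$$Q_i^a(y)=\begin{cases}(1-\operatorname{Tr}y)^2+\|\Pi_iy\|^2,&i\in S_a,\\1,&i\notin S_a.\end{cases}$$

A common zero of $k$ of these would have $y=0$ and $\operatorname{Tr}y=1$. So the system is $k$-inconsistent, and (4.1) holds with some $\lambda_a$, $u_a$, and $R_a$.

Let $h_a(x)$ be the point of least norm in the affine space $\{u_a(x)+R_a(x)y\}_y$. If $x_j\ne a_j$, then

$$y^j(x)=(1-2a_j)(x-a)e_j^T$$

is a zero of $Q^a_i$ for every $i\in S_x\cap S_a$. It therefore minimizes (4.1), and so

$$h_a(x)=u_a(x)+R_a(x)y^j(x),\qquad\|h_a(x)\|^2=|S_x\setminus S_a|-\lambda_a .$$

On $\{x_j\neq a_j\}$, each coordinate of $h_a$ thus agrees with an element of $\mathcal U'=\mathcal U+\sum_lx_l\,\mathcal U$. Apply Lemma 6 to $\mathcal U'$. It gives one space $\mathcal D$, of dimension at most $4n(n+1)\dim\mathcal U$, and vectors $\tilde h_a$ with coordinates in $\mathcal D$ that equal $h_a$ away from $a$.

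The function

$$x\mapsto\|\tilde h_a(x)\|^2-|S_x\setminus S_a|+\lambda_a$$

vanishes for $x\ne a$ and is positive at $a$. These $|\Omega|$ functions are linearly independent. They all lie in the span of the products of two elements of $\mathcal D$, the constant $1$, and the $r$ indicators $\mathbf 1[i\in S_x]$. ∎

To reach the optimal trade-off, we use a single system made of many independent blocks. At each point of $\Omega$ some blocks may be unsatisfiable, but each block is unsatisfiable at only a few points.

**Proposition 8** (Block systems). *Let $2\le q\le2^k$, and let $J_1,\dots,J_r\subseteq[q]$ be such that any $k$ of them have fewer than $k$ common elements. Let $\Omega\subseteq[q]^3$ satisfy $x\in J_i^3$ for all $i\in S_x$. Then there is a $k$-inconsistent system such that every space $\mathcal U$ that contains $1$ and refutes it satisfies*

$$|\Omega|\le3000\,k^{22}q^2(\dim\mathcal U)^2 .$$

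*Proof.* **Step 1: The system.** For each $k$-element set $T\subseteq[r]$, let $L_T=\bigcap_{i\in T}J_i$, and introduce a block of variables $y_T=(y_{T,\ell})_{\ell\in[q]\setminus L_T}$. Define

$$Q_i=\sum_TQ_{i,T},\qquad Q_{i,T}(y_T)=\Big(1-\sum_{\ell}y_{T,\ell}\Big)^2+\sum_{\ell\notin J_i}y_{T,\ell}^2,$$

where both inner sums run over indices $\ell\notin L_T$. Every such $\ell$ lies outside some $J_i$ with $i\in T$. Hence the functions $Q_{i,T}$, $i\in T$, have no common zero, and the system is $k$-inconsistent.

**Step 2: Identities away from $L_T^3$.** Suppose that (4.1) holds, and write $R(x)y=\sum_TR_T(x)y_T$. Setting $y=0$ gives

$$\|u(x)\|^2=K\tbinom rk-\lambda . \tag{4.3}$$

The left side of (4.1) has no terms that mix two blocks. The ranges of the matrices $R_T(x)$ are therefore mutually orthogonal. Setting all blocks but one to zero gives

$$\|u(x)+R_T(x)y_T\|^2=\|u(x)\|^2-K+\sum_{i\in S_x}Q_{i,T}(y_T). \tag{4.4}$$

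Let $h_T(x)$ be minus the orthogonal projection of $u(x)$ onto the range of $R_T(x)$. If $x_j\notin L_T$, then the unit vector $y_T=e_{x_j}$ makes the last sum in (4.4) vanish, so it minimizes (4.4). Hence

$$h_T(x)=R_T(x)e_{x_j}\qquad\text{whenever }x_j\notin L_T. \tag{4.5}$$

The minimum in (4.4) is then $\|u(x)\|^2-K$. For $x\notin L_T^3\cup L_{T'}^3$, it follows that

$$\langle h_T(x),h_{T'}(x)\rangle=K\delta_{TT'},\qquad\langle u(x),h_T(x)\rangle=-K. \tag{4.6}$$

**Step 3: Gluing.** Let $n=\dim\mathcal U$, and let $\mathcal U'$ be spanned by the functions $\mathbf 1[x_j=\ell]\,g(x)$ with $j\in[3]$, $\ell\in[q]$, and $g\in\mathcal U$. Then $\dim\mathcal U'\le3qn$. By (4.5), each coordinate of $h_T$ agrees with an element of $\mathcal U'$ on $\{x_j\notin L_T\}$.

A random map $[q]\to[k^2]$ is injective on a given set of fewer than $k$ elements with probability at least $1/2$. There are fewer than $q^k\le2^{k^2}$ such sets. Hence there is a family of $k^2$ maps such that each $L_T$ is mapped injectively by one of them.

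Each map partitions $[q]^3$ into at most $k^6$ cells, the products of three of its fibers. For each map and each cell, apply Lemma 6 to the restriction of $\mathcal U'$ to the points of $\Omega$ in that cell, and extend the resulting functions by zero. Let $\mathcal D$ be the sum of $\mathcal U$ and all of these spaces. Then

$$\dim\mathcal D\le n+k^8\cdot12\cdot3qn\le37k^8qn .$$

Given $T$, use a map that is injective on $L_T$. Each cell $\Sigma_1\times\Sigma_2\times\Sigma_3$ contains a point $a$ with $L_T\cap\Sigma_j\subseteq\{a_j\}$ for all $j$. On that cell, the coordinates of $h_T$ belong to $\mathcal H_a$.

We obtain a vector $\tilde h_T$, with coordinates in $\mathcal D$, that equals $h_T$ outside a set $E_T$ containing one point per cell. This set has at most $k^6$ points and contains $L_T^3$.

**Step 4: A point where all identities hold.** Let $\mathcal E$ be the span of the products of two elements of $\mathcal D$. By (4.6), the functions

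$$\langle\tilde h_T,\tilde h_{T'}\rangle-K\delta_{TT'},\qquad\langle u,\tilde h_T\rangle+K$$

belong to $\mathcal E$, and each is supported on at most $2k^6$ points. Their span has a basis consisting of at most $\dim\mathcal E$ of them. Hence they all vanish outside one set of at most

$$2k^6\dim\mathcal E\le3000\,k^{22}q^2n^2$$

points. At any point $x\in\Omega$ outside this set, (4.3) would give

$$0\le\Big\|u(x)+\sum_T\tilde h_T(x)\Big\|^2=\|u(x)\|^2-K\tbinom rk=-\lambda,$$

which is impossible. ∎

## 5 Trade-offs between size and ratio

### 5.1 Dimension-free programs

**Theorem 9** (Lower bound for dimension-free relaxations). *There is an absolute constant $C$ such that, for all $r\ge2$ and $\varepsilon\in(0,1)$, every dimension-free relaxation of size $N$ has a $\big(1-\varepsilon,\ C\log(rN)/(\varepsilon r)\big)$-gap.*

*Proof.* See Appendix A.3. ∎

The theorem also rules out additive approximation. If $\log N=o(r)$, then the worst-case value of $\Phi-\underline F$ is at least $1-o(1)$.

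**Theorem 10** (Matching relaxations). *For every $s\in[r]$, there is a dimension-free relaxation of size at most $3r^2\,64^s$ and ratio at most $8\lceil r/s\rceil$.*

*Proof.* See Appendix A.4. ∎

**Corollary 11** (Optimal trade-off). *For $r^3\le N\le2^r$, the infimum of the ratios of dimension-free relaxations of size at most $N$ is $\Theta(r/\log N)$.*

*Proof.* The lower bound is Theorem 9 with $\varepsilon=1/2$. For $r\ge192$, the upper bound is Theorem 10 with $s=\lfloor\log_{64}(N/(3r^2))\rfloor$. For smaller $r$, it follows from Theorem 3. ∎

### 5.2 Arbitrary programs in a fixed dimension

**Theorem 12** (Lower bounds for arbitrary relaxations). *There is an absolute constant $c>0$ such that the ratio $\alpha$ of every relaxation of size $N$ in dimension $d$ satisfies*

*(i) $\alpha\ge c\sqrt r/\log^{3/2}(rN)$ if $d\ge2r$;*

*(ii) $\alpha\ge c\,\big(r/\log(rN)\big)^{1/4}$ if $d\ge r^{13}$.*

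*Proof.* See Appendix A.5. ∎

Take $d=r^{13}$ and fix any constant $\alpha\ge8$. By Theorem 12(ii) and Theorem 10 with $s=r$, the smallest SDP of any kind with ratio at most $\alpha$ has size $2^{\Theta(r)}$.

## 6 Concluding remarks and future directions

The SDP for Matsumoto's fidelity has no compact multivariate analogue that approximates the preparation fidelity well in every dimension. The natural extension from [NMLW24] has ratio $r-1$, and the best dimension-free extension of polynomial size has ratio $\Theta(r/\log r)$. The following questions remain open.

1. Does the bound $\Omega(r/\log N)$ hold for arbitrary SDPs? The systems in Proposition 8 have too many variables for Proposition 5(ii) to be useful.
2. Can the states in Theorem 9 always be taken in dimension polynomial in $r$?
3. What is the corresponding trade-off for the maximal extension of [NMLW24], the measured multivariate fidelity? That quantity is uniformly continuous, whereas our arguments exploit the sensitivity of $\underline F$ to the supports of the states.

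## References

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BI26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

[CS20] S. Cree and J. Sikora. A fidelity measure for quantum states based on the matrix geometric mean. arXiv:2006.06918.

[Faw21] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575.

[GHR26] S. Gharibian, C. Hecht, and D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033.

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38, 2013.

[HKM17] J. W. Helton, I. Klep, and S. McCullough. The tracial Hahn–Banach theorem, polar duals, matrix convex sets, and projections of free spectrahedra. *Journal of the European Mathematical Society* 19, 2017.

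[HNW19] A. W. Harrow, A. Natarajan, and X. Wu. Limitations of semidefinite programs for separable states and entangled games. arXiv:1612.09306.

[KL26] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[KP21] D. Kazhdan and A. Polishchuk. Almost invariant subspaces and operators. arXiv:2107.08085.

[KW93] M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

[LRS15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. arXiv:1411.6317.

[Mat10] K. Matsumoto. Reverse test and quantum analogue of classical fidelity and generalized fidelity. arXiv:1006.0302.

[Mat14] K. Matsumoto. Quantum fidelities, their duals, and convex analysis. arXiv:1408.3462.

[NMLW24] T. Nuradha, H. K. Mishra, F. Leditzky, and M. M. Wilde. Multivariate fidelities. arXiv:2404.16101.

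[Ope26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[PR26] A. Polishchuk and J. Ryan. Almost invariant elements in modular lattices and subspaces. arXiv:2612.00906.

[Raz90] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10, 1990.

[Sch18] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry* 2, 2018.

## Appendix A (Proofs)

### A.1 Proof of Proposition 5 (Certificates from relaxations)

We first record two lemmas. The first is a form of the factorization theorem [GPT13].

**Lemma 13** (Factorization). *Let $G(w)$ be PSD matrices of a fixed size, and let $s(w)$ be real numbers. Suppose that $\sum_w\nu_ws(w)\ge0$ for all finitely supported real weights with $\sum_w\nu_w=1$ and $\sum_w\nu_wG(w)\ge0$. Then $s(w)=\operatorname{Tr}[W(G(w)\oplus1)]$ for some $W\ge0$.*

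*Proof.* Put $\tilde G=G\oplus1$, and suppose that $\sum_w\nu_w\tilde G(w)\ge0$. Add $\eta>0$ to one weight, normalize the weights, and let $\eta\to0$. This shows that $\sum_w\nu_ws(w)\ge0$.

Hence $\tilde G(w)\mapsto s(w)$ defines a positive linear functional on the span of the $\tilde G(w)$. On the sum of their ranges, this span contains a positive definite matrix. By the M. Riesz extension theorem, the functional extends positively to all Hermitian matrices on that space. ∎

**Lemma 14** (Witness bound). *Let $g_1,\dots,g_r$ be real polynomials of degree at most two on $\mathbb R^D$ such that $\sum_ip_ig_i(y)\ge f(p)\|\hat y\|^2$ for all $p\ge0$ and all $y$. Let $\rho_i=\tau_i\oplus\mu_i|i\rangle\langle i|$ be states on $\mathbb C^{D+1}\oplus\mathbb C^r$, where $\tau_i=\sum_w\nu_{iw}\hat y_w\hat y_w^T$ with real weights. Then*

$$\underline F(\rho)\le\sum_{i,w}\nu_{iw}\,g_i(y_w).$$

*Proof.* Write $g_i(y)=\hat y^TY_i\hat y$ with $Y_i$ real symmetric. Multiples of the vectors $\hat y$ are dense in $\mathbb R^{D+1}$, so $\sum_ip_iY_i\ge f(p)I$ for all $p\ge0$. In particular, $Y_i\ge0$. Extend $Y_i$ by zero on $\mathbb C^r$.

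If $f(p(x))>0$ in (2.1), then $\sigma_x$ is supported in the supports of two different $\rho_i$, and hence in $\mathbb C^{D+1}$. Therefore $f(p(x))\operatorname{Tr}\sigma_x\le\sum_ip_i(x)\operatorname{Tr}[Y_i\sigma_x]$ for every $x$. Summing over $x$ proves the claim. ∎

**Step 1: From a system to a witness.** A sum of squares of affine functions attains its infimum. So for a $k$-inconsistent system there is a $\vartheta>0$ such that, for every $y$, the set $T=\{i:Q_i(y)<\vartheta\}$ has fewer than $k$ elements. By Cauchy–Schwarz,

$$r(r-1)f(p)\le\Big(\sum_i\sqrt{p_i}\Big)^2\le2k\sum_{i\in T}p_i+2r\sum_{i\notin T}p_i .$$

Hence the polynomials

$$\phi_i=\frac{2k}{r(r-1)}+\frac{2Q_i}{(r-1)\vartheta}$$

satisfy $\sum_ip_i\phi_i(y)\ge f(p)$ for all $p\ge0$ and all $y$. By (4.2), the function

$$s(x,y):=2\sum_{i\in S_x}\phi_i(y)-\gamma$$

is a positive multiple of $\sum_{i\in S_x}Q_i(y)-\lambda$ for some $\lambda>0$. It therefore suffices to write $s$ as a sum of squares of affine functions of $y$ whose coefficients lie in $\mathcal U$.

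Below, $v_i(x)=\mathbf 1[i\in S_x]$. Note that $f(v(x))=K(K-1)/(r(r-1))>\beta$.

**Step 2: Dimension-free programs.** Fix $\beta'$ with $\beta<\beta'<f(v(x))$. The states

$$v_i(x)|0\rangle\langle0|+(1-v_i(x))|i\rangle\langle i|$$

on $\mathbb C^{r+1}$ have $\underline F\ge f(v(x))$. For each $x$, choose a feasible point $(X_j)$ of (2.3) for these states, with objective value $z(x)\ge\beta'$.

For $l=0,\dots,r$, let $t_j^l(x)=\langle l|X_j|l\rangle$. Let $G^l(x)\ge0$ be the $N\times N$ matrix obtained by compressing the constraint in (2.3) to $|l\rangle$. Define

$$M(x)=G^0(x)\oplus\operatorname{diag}(v(x)),$$

$$M'(x)=\bigoplus_{l=1}^rG^l(x)\oplus\operatorname{diag}(1-v(x))\oplus\big(z(x)-\beta'\big).$$

For $w=(x,y)$, let $G(w)=\big(M(x)\otimes\hat y\hat y^T\big)\oplus M'(x)$. We check the hypothesis of Lemma 13 for $G$ and $s$.

Suppose that $\sum_w\nu_w=1$ and $\sum_w\nu_wG(w)\ge0$. For $\eta>0$, write $\hat y_\eta=(1,\eta y)$ and set

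$$\rho_i=\sum_w\nu_w\Big[v_i(x)\,\hat y_\eta\hat y_\eta^T\oplus(1-v_i(x))|i\rangle\langle i|\Big],$$

$$X_j=\sum_w\nu_w\Big[t^0_j(x)\,\hat y_\eta\hat y_\eta^T\oplus\sum_{l=1}^rt_j^l(x)|l\rangle\langle l|\Big].$$

Since $\hat y_\eta=\operatorname{diag}(1,\eta I)\hat y$, the $\rho_i$ are PSD and $(X_j)$ is feasible for them. Moreover, $\operatorname{Tr}\rho_i=1+O(\eta^2)$, and the objective value is at least $\beta'-O(\eta^2)$.

We next normalize these operators. The program is feasible for the orthogonal states $(|i\rangle\langle i|)_i$. By compression, it is feasible for each tuple that has $|i\rangle\langle i|$ in position $i$ and zeros elsewhere. Add nonnegative $O(\eta^2)$ multiples of these tuples, together with their feasible points, to make all the traces equal. Then divide by the common trace, which is $1+O(\eta^2)$.

For small $\eta$ we obtain states with $\Phi\ge\beta$. Since there is no $(\beta,\gamma)$-gap, they satisfy $\underline F>\gamma$. Apply Lemma 14 with

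$$g_i(y)=2\phi_i(y/\eta)+\|y\|^2/r$$

and let $\eta\to0$. This gives $\sum_w\nu_ws(w)\ge0$, as required.

Lemma 13 now yields

$$s(x,y)=\Big\|W^{1/2}\Big[\big(M(x)^{1/2}\otimes\hat y\big)\oplus M'(x)^{1/2}\oplus1\Big]\Big\|^2 .$$

Let $\mathcal U$ be spanned by $1$ and by the real and imaginary parts of the entries of $M^{1/2}$ and $M'^{1/2}$. This space depends neither on $D$ nor on the system, and

$$\dim\mathcal U\le(N+r)^2+(rN+r+1)^2+1\le(5rN)^2 .$$

This proves (i).

**Step 3: Arbitrary programs.** Embed $\mathbb C^{D+1}\oplus\mathbb C^r$ in $\mathbb C^d$, and consider the states

$$\rho_i(x,y)=v_i(x)\frac{\hat y\hat y^T}{\|\hat y\|^2}\oplus(1-v_i(x))|i\rangle\langle i| .$$

They have $\underline F\ge f(v(x))>\beta$, so each such tuple has a feasible point $\xi(x,y)$ with $b(\xi(x,y))\ge\beta$.

We use two standard facts [BCR98]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $\mathbb R^D$ is real analytic on a dense open set.

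Choose $\xi(x,\cdot)$ semialgebraic, and put

$$G(x,y)=\mathcal L\big(\rho(x,y),\xi(x,y)\big)\oplus\bigoplus_i\rho_i(x,y)\oplus\big(b(\xi(x,y))-\beta\big),$$

where each $\rho_i$ is regarded as a matrix of size $D+1+r$. There is a ball, with center $y_*$, on which $G(x,\cdot)^{1/2}$ is analytic for every $x\in\Omega$. Let $\mathcal V$ be spanned by the real and imaginary parts of the entries of $G^{1/2}\oplus1$, restricted to $\Omega$ times this ball. Then

$$\dim\mathcal V\le(N+r(D+1+r)+2)^2 .$$

For $\eta>0$, define

$$g_i(y)=2\|\hat y_*\|^2\,\phi_i\Big(\frac{y-y_*}\eta\Big)+\frac2r\|y-y_*\|^2,\qquad s_\eta(x,y)=\frac{\sum_{i\in S_x}g_i(y)}{\|\hat y\|^2}-\gamma .$$

The $g_i$ satisfy the hypothesis of Lemma 14, because $\|\hat y\|^2\le2\|\hat y_*\|^2+2\|y-y_*\|^2$.

Suppose that an affine combination of the matrices $G(x,y)$ is PSD. Then the same combination of the tuples $\rho(x,y)$ is a tuple of states with $\Phi\ge\beta$, and hence with $\underline F>\gamma$. By Lemmas 14 and 13, $s_\eta$ is a sum of squares of elements of $\mathcal V$. Also, $s_\eta(x,y_*+\eta y)\to s(x,y)$ as $\eta\to0$.

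**Step 4: Passing to the limit.** Filter $\mathcal V$ by the order of vanishing at $y_*$, taking the minimum order over $x$. Choose a basis $(\psi_l)$ adapted to this filtration, with orders $o_l$. Then

$$\psi_l^\eta(x,y):=\eta^{-o_l}\psi_l(x,y_*+\eta y)\longrightarrow\psi_l^0(x,y)$$

pointwise. The leading terms $\psi^0_l$ are linearly independent, and they are polynomials in $y$.

Write $s_\eta(x,y_*+\eta y)=(\psi^\eta)^TW_\eta\,\psi^\eta$ with $W_\eta\ge0$. Choose finitely many points $(x,y)$ at which the vectors $\psi^0(x,y)$ form a basis. Summing the identity over these points shows that $W_\eta$ stays bounded as $\eta\to0$.

Passing to a convergent subsequence writes $s$ as a sum of squares of elements of $\operatorname{span}\{\psi^0_l\}$. Real polynomials whose squares sum to a quadratic polynomial are affine. We may therefore take $\mathcal U$ to be spanned by the constant and linear coefficients of the $\psi^0_l$, which are functions of $x$.

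This space does not depend on the system, and $\dim\mathcal U\le(D+1)\dim\mathcal V$. This proves (ii). ∎

### A.2 Proof of Lemma 6 (Gluing)

Let $n=\dim\mathcal U$, let $E=\bigoplus_{a\in\Sigma}\mathcal H_a$, and let $M:E\to\mathbb R^\Omega$ be the map that adds the components.

Let $\Gamma$ be the finite group of functions $g(x)=\prod_jg_j(x_j)$ with $g_j:\Sigma_j\to\{\pm1\}$. It acts on $\mathbb R^\Omega$ by multiplication, and on the summand $\mathcal H_a$ of $E$ by the scalar $g(a)$.

Suppose that $g$ depends only on $x_j$. Then $gM-Mg$ sends $h\in\mathcal H_a$ to $(g-g(a))h$. The factor $g-g(a)$ vanishes where $x_j=a_j$, so this function lies in $g\,\mathcal U+\mathcal U$. Hence $gM-Mg$ has rank at most $2n$.

On subspaces of $E\oplus\mathbb R^\Omega$, consider the $\Gamma$-invariant metric

$$\Delta(U,V)=\dim(U+V)-\dim(U\cap V)=2\dim(U+V)-\dim U-\dim V .$$

Let $Z$ be the graph of $M$. The rank bound gives $\Delta(Z,gZ)\le4n$ when $g$ depends on one coordinate. By the triangle inequality, $\Delta(Z,gZ)\le4mn$ for all $g\in\Gamma$.

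Let $\Theta(U)$ be the average of $\Delta(U,gZ)$ over $g\in\Gamma$. For each fixed $V$, the function $U\mapsto\dim(U+V)$ is submodular. Therefore

$$\Theta(U+U')+\Theta(U\cap U')\le\Theta(U)+\Theta(U').$$

It follows that the sum $U$ of all minimizers of $\Theta$ is itself a minimizer. This sum is $\Gamma$-invariant, so

$$\Delta(U,Z)=\Theta(U)\le\Theta(Z)\le4mn .$$

The characters $g\mapsto g(a)$ are distinct for distinct $a$. Thus $U=\bigoplus_aU_a$ with $U_a\subseteq\mathcal H_a\oplus\mathbb R\delta_a$. Here $\delta_a$ is the indicator function of $a$, which is zero if $a\notin\Omega$.

Let $\mathcal H'_a$ be the projection of $U_a$ to $\mathcal H_a$, and let $\mathcal H''_a$ be a complement of $\mathcal H'_a$ in $\mathcal H_a$. Define

$$\mathcal D_0=\{h-Me:(e,h)\in U\},\qquad\mathcal D=\mathcal D_0+\sum_a\mathcal H''_a .$$

Then $\mathcal H'_a\subseteq\mathcal D_0+\mathbb R\delta_a$, and so $\mathcal H_a\subseteq\mathcal D+\mathbb R\delta_a$.

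It remains to bound the dimension. We have $\dim\mathcal D_0=\dim U-\dim(U\cap Z)$. The projection to $E$ is injective on $U\cap Z$, so $\sum_a\dim\mathcal H''_a\le\dim Z-\dim(U\cap Z)$. Adding these bounds gives $\dim\mathcal D\le\Delta(U,Z)\le4mn$. ∎

### A.3 Proof of Theorem 9 (Lower bound for dimension-free relaxations)

Set

$$n=(5rN)^2,\qquad q=10^4r^{22}n^2,\qquad\delta=\frac\varepsilon{20},\qquad k=\Big\lfloor\frac{2\ln(qr)}\delta\Big\rfloor+1 .$$

Then $k=O(\log(rN)/\varepsilon)$ and $2^k\ge q$. We show that $\Phi$ has a $(1-\varepsilon,\,9k/r)$-gap.

If $k>r$, then a tuple of equal states exhibits this gap. So assume that $k\le r$, which also implies $\delta q\ge1$.

Obtain each $J_i$ independently by deleting $\lfloor\delta q\rfloor$ uniformly random elements of $[q]$. A fixed $k$-element set is contained in $J_i$ with probability at most $e^{-\delta k/2}$. The probability that some $k$ of the sets share $k$ elements is therefore at most

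$$(qr)^ke^{-\delta k^2/2}<1 .$$

Fix a choice for which this does not happen.

Each $J_i^3$ misses at most a fraction $3\delta$ of $[q]^3$. By Markov's inequality, at least $q^3/2$ points belong to at least $K=\lceil(1-6\delta)r\rceil$ of the sets $J_i^3$. Let $\Omega$ consist of these points. For $x\in\Omega$, let $S_x$ be any $K$ indices $i$ with $x\in J_i^3$. We have

$$\frac{K(K-1)}{r(r-1)}\ge(1-6\delta)(1-12\delta)>1-\varepsilon,\qquad\frac{4kK}{r(r-1)}<\frac{9k}r .$$

If there were no $(1-\varepsilon,\,9k/r)$-gap, then Propositions 5(i) and 8 would give

$$\frac{q^3}2\le|\Omega|\le3000\,r^{22}q^2n^2=0.3\,q^3,$$

a contradiction. ∎

### A.4 Proof of Theorem 10 (Matching relaxations)

Partition $[r]$ into $m=\lceil r/s\rceil$ groups of size at most $s$. Let $\mathcal N$ be the set of nonzero vectors $u\in\mathbb Z^r_{\ge0}$ that are supported in one group and satisfy $\|u\|_1\le2s$. Then $|\mathcal N|\le m\binom{3s}s\le r8^s$.

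For each ordered pair $u,w\in\mathcal N$ with disjoint supports, introduce Hermitian variables $\tau_{uw}$, $\sigma_{uw}$, and $Z_{uw}$. Let $\Psi(\rho)$ be the supremum of

$$\frac2{r(r-1)}\sum_{u,w}\|u\|_1\|w\|_1\operatorname{Tr}Z_{uw}$$

subject to

$$\begin{bmatrix}\tau_{uw}&Z_{uw}\\Z_{uw}&\sigma_{uw}\end{bmatrix}\ge0\quad\forall u,w,\qquad\sum_{u,w}\big(u_i^2\tau_{uw}+w_i^2\sigma_{uw}\big)\le\rho_i\quad\forall i .$$

This is a dimension-free SDP of size at most $r+2|\mathcal N|^2\le3r^264^s$. We show that $\Psi\le\underline F\le8m\Psi$. Then $\Phi=8m\Psi$ has the required properties.

**Proof of $\Psi\le\underline F$.** Decompose each pair $(\tau_{uw},\sigma_{uw})$ as in (2.2). To the term $\omega_x$, assign the vector $p_i=a_xu_i^2+b_xw_i^2$. This vector satisfies

$$r(r-1)f(p)\ge2\sqrt{a_xb_x}\,\|u\|_1\|w\|_1 .$$

The inequality now follows from (2.2) and the relaxed form of (2.1).

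**Proof of $\underline F\le8m\Psi$.** It suffices to find, for each $p\in\mathbb R^r_{\ge0}$, a scalar feasible point for the scalar tuple $p$ with value at least $f(p)/(8m)$. Given a decomposition (2.1), we then multiply these feasible points by the $\sigma_x$ and add them.

Let $v=\sqrt p$. Averaging over random bipartitions shows that some $A\subseteq[r]$ satisfies

$$2\|v_A\|_1\|v_{A^c}\|_1\ge\tfrac12\,r(r-1)f(p).$$

Split $v_A$ and $v_{A^c}$ into their restrictions to the groups. For each nonzero piece $v'$, put $\lambda=\|v'\|_1/(2s)$ and $u=\lfloor v'/\lambda\rfloor$. Then

$$u\in\mathcal N,\qquad\lambda u\le v',\qquad\lambda\|u\|_1\ge\tfrac12\|v'\|_1 .$$

For every piece $(\lambda,u)$ of $v_A$ and every piece $(\mu,w)$ of $v_{A^c}$, set

$$\tau_{uw}=\lambda^2/m,\qquad\sigma_{uw}=\mu^2/m,\qquad Z_{uw}=\lambda\mu/m .$$

Set all other variables to zero. Each piece is used at most $m$ times, so this point is feasible. Its value is at least

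$$\frac{2\|v_A\|_1\|v_{A^c}\|_1}{4m\,r(r-1)}\ge\frac{f(p)}{8m}. \qquad∎$$

### A.5 Proof of Theorem 12 (Lower bounds for arbitrary relaxations)

Combining Propositions 5(ii) and 7 gives an absolute constant $C_1\ge1$ with the following property. If the hypotheses of Proposition 7 on $\Omega$ and the $V_i$ hold with

$$n\le r^6,\qquad d\ge n^2+1+r,\qquad|\Omega|>(rN)^{C_1},$$

then $\Phi$ has a $(\beta,\gamma)$-gap for all $\beta$ and $\gamma$ satisfying (4.2). In particular,

$$\alpha\ge\frac{K-1}{4k}. \tag{A.1}$$

Since $\alpha\ge1$, we may disregard any range of parameters in which the claimed bound is at most a constant.

We will use the following consequence of the Vandermonde determinant. For a prime $P$ and an integer $s\le P$, consider the integer vectors

$$(\ell^j\bmod P)_{j=0}^{s-1},\qquad 0\le\ell<P,$$

where $0^0=1$. Any $s$ of them are linearly independent modulo $P$, and hence over $\mathbb R$.

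**Proof of (i).** Let $n=k=\lfloor C_1\log(rN)\rfloor+1$. We may assume that $r\ge16n^3$. Choose a prime $P$ with $\frac12\sqrt{r/n}\le P\le\sqrt{r/n}$, and let $g_0,\dots,g_{P-1}$ be the vectors above with $s=n$.

Take $\Omega=\{0,1\}^n$. As the $V_i$, take the $nP^2\le r$ hyperplanes

$$\{w:\langle g_\ell,w\rangle=h\},\qquad0\le\ell<P,\quad0\le h<nP,$$

with $h$ an integer. Any remaining indices are left unused.

Every $x\in\Omega$ lies in $K=P$ of these hyperplanes, one for each $\ell$, and any $n$ of those meet only in $x$. Also $n^2+1+r\le2r$. By (A.1),

$$\alpha\ge\frac{P-1}{4n}\ge\frac{\sqrt r}{16\,n^{3/2}} .$$

**Proof of (ii).** Set

$$t=\Big\lceil\frac{3C_1\log(rN)}{\log r}\Big\rceil,\qquad k=\lceil25\,t\log r\rceil,\qquad\theta=\Big(\frac k{6r}\Big)^{1/4},\qquad q=r^5 .$$

Then $k=O(\log(rN))$. We may assume that $r\ge16$ and $k\le r$. It follows that $k\ge300$ and $3t\le r$.

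Arrange $n=3tq\le r^6$ coordinates in $3t$ blocks of size $q$. Let $\Omega_0$ be the set of the $q^{3t}$ binary vectors that have exactly one nonzero entry in each block.

Form sets $J_1,\dots,J_r\subseteq[n]$ by including each coordinate independently with probability $\theta^{1/t}$. We need two properties of these sets.

- A fixed set of $4t$ coordinates lies in at least $k$ of the $J_i$ with probability at most $\binom rk\theta^{4k}\le2^{-k}$. So, except with probability at most $r^{24t}2^{-k}\le1/r$, any $k$ of the sets share fewer than $4t$ coordinates.
- For $x\in\Omega_0$, the number of $i$ with $\operatorname{supp}x\subseteq J_i$ is binomial with mean $\mu=r\theta^3=k/(6\theta)\ge50$. By Chebyshev's inequality, this number is below $\mu/2$ with probability at most $4/\mu$. By Markov's inequality, with probability at least $0.84$, it is at least $K=\lceil\mu/2\rceil$ for at least half of $\Omega_0$.

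Fix sets with both properties, and let $\Omega_1$ be such a half of $\Omega_0$. For $x\in\Omega_1$, let $S_x$ be any $K$ indices $i$ with $\operatorname{supp}x\subseteq J_i$.

Choose a prime $P$ with $n\le P\le2n$. Let $H$ be a $2t\times n$ matrix whose columns are $n$ of the vectors above, with $s=2t$. On $\Omega_0$, the vector $Hx$ takes at most $(3tP)^{2t}\le(2r^7)^{2t}$ values. Hence some fiber $\Omega=\{x\in\Omega_1:Hx=h\}$ satisfies

$$|\Omega|\ge\tfrac12(r/4)^t>(rN)^{C_1}.$$

Define

$$V_i=\{w\in\mathbb R^n:\ Hw=h,\ \text{each block of }w\text{ sums to }1,\ \operatorname{supp}w\subseteq J_i\}.$$

Then $x\in V_i$ for all $x\in\Omega$ and $i\in S_x$.

Suppose that $a\in\Omega$ and that $w$ lies in $k$ of the $V_i$ with $i\in S_a$. The supports of $w$ and $a$ together contain fewer than $4t$ coordinates, so $w$ has fewer than $t$ nonzero entries outside $\operatorname{supp}a$. Because the block sums agree, $w-a$ has fewer than $2t$ nonzero entries. Since $H(w-a)=0$, we conclude that $w=a$.

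Finally, $n^2+1+r\le r^{13}$, so (A.1) applies and gives

$$\alpha\ge\frac{\mu}{16k}=\frac1{96\,\theta}\ge c\Big(\frac r{\log(rN)}\Big)^{1/4}. \qquad∎$$
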